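\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{statement}{Statement}
\newcommand{\sect}[1]{\begin{center}{\large #1}\end{center}}
\newcommand{\subsect}[1]{\begin{center}{\it #1}\end{center}}

\begin{document}

\begin{center}
\large\bf On the number of iterations of the generalized Remez algorithm\\
for approximation in the Chebyshev norm
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\small The generalized Remez algorithm computes the best uniform approximation of a vector by $r$ given vectors. It is known to be finite for real Chebyshev systems. We prove that, with the sign-preserving exchange, it reaches relative accuracy $\varepsilon$ in $O_r(\varepsilon^{-r}\log^{r+1}(1/\varepsilon))$ iterations for every real system, whatever its length and conditioning. The same holds for complex systems with $2r$ in place of $r$. In the real case the exponent $r$ is sharp up to an additive $O(\log r)$. For the exchange that maximizes the new error, no bound of this kind exists when $r\ge4$.}

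\sect{1. INTRODUCTION}

A matrix with slowly decaying singular values may still be close to a low-rank matrix entry by entry. Morozov, Zamarashkin and Tyrtyshnikov \cite{MZT} compute such approximations by minimizing $\|A-UV^T\|_C$, where $\|X\|_C=\max_{i,j}|x_{ij}|$, alternately over $U$ and $V$. With $V$ fixed, every row $a$ of $A$ leads to the problem
\begin{equation}\label{problem}
\mu=\min_u\|a-Vu\|_\infty ,
\end{equation}
where $V$ has $n$ rows and $r$ columns. They solve (\ref{problem}) by a generalized Remez algorithm, which keeps $r+1$ rows and exchanges one of them at each iteration. Their main theorem says that it terminates if $V$ is real and {\it Chebyshev}, that is, if any $r$ of its rows are linearly independent.

The proof bounds the number of iterations only by $\binom{n}{r+1}$. In this paper we obtain a bound that does not involve $n$, $V$ or $a$, and we show that its order is nearly exact. Let the leaving row be chosen by the classical sign-preserving rule, and let $N(r,\varepsilon)$ be the largest number of exchanges needed to certify relative accuracy $\varepsilon$, over all real problems and all starts. We prove that
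\[
\left\lfloor\frac{1}{176r^3\varepsilon}\right\rfloor^{r-\lceil\log_2r\rceil-1}
\le N(r,\varepsilon)\le Q^{r}\bigl(25(r+1)^2\log_2Q\bigr)^{r+1},
\qquad Q=3+\frac2\varepsilon,
\]
the lower bound being for $r\ge4$. The upper bound needs no Chebyshev condition and extends to complex data, and exact termination in the real case is retained. The rule of \cite{MZT} for the leaving row has to be changed: with it, the error can stay above $1.4\mu$ for $n-r-2$ iterations, however large $n$ is.

Section~2 reviews earlier work, and Section~3 describes the algorithm. The upper bound is proved in Section~4 and the two lower bounds in Section~5. Section~6 returns to matrices, and Section~7 contains concluding remarks.

\sect{2. EXISTING RESULTS}

For a set $I$ of $r+1$ rows, let $\mu(I)$ be the value of (\ref{problem}) restricted to these rows. The algorithm of \cite{MZT} solves the restricted problem and finds a row with the largest absolute residual. It substitutes this row for the element of $I$ that makes the new value $\mu(I)$ largest. We call this rule the {\it best replacement}.

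\begin{theorem}\label{old}
(Morozov, Zamarashkin, Tyrtyshnikov \cite[Theorem 12]{MZT}). For a real Chebyshev matrix $V$ and any $a\in\mathbb R^n$, the algorithm with the best replacement solves (\ref{problem}) after finitely many operations.
\end{theorem}

Morozov, Zheltkov and Osinsky \cite{MZO1,MZO2} reduced the cost of an iteration to $O(nr)$ and proved geometric convergence. The constants in such an estimate necessarily depend on the data, see Section~5.

The sign-preserving exchange goes back to Stiefel \cite{St} and is a form of the simplex method. Ties in it are resolved by the lexicographic rule of Dantzig, Orden and Wolfe \cite{DOW}. Its complex version is due to Tang \cite{Ta}, who proved quadratic convergence under additional assumptions. The result closest to ours is that of Tang and of Fischer and Modersitzki \cite{FM}, see also \cite[Section 2]{HR}: if the weights defined below are eventually positive, then the relative gap between the upper and lower estimates of $\mu$ has lower limit zero. This statement gives no rate. Carasso and Laurent \cite{CL} treat non-Chebyshev systems by a different, recursive exchange scheme.

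As a linear program, the real problem (\ref{problem}) can be solved by other methods in polynomial time, and by recent work of OpenAI even in strongly polynomial time; see \cite{LTF} for this result and an improvement. Our subject is the exchange algorithm itself. The material of Section~3 is classical, and the new results are Theorems~\ref{upper}--\ref{stall}.

\sect{3. PRELIMINARIES}

Let $V$ be real or complex, of rank $r<n$. Put $d=r+1$ in the real case and $d=2r+1$ in the complex case. We regard a pair $p=(u,h)$ with $h\in\mathbb R$ as a point of $\mathbb R^d$.

\subsect{3.1. References and their weights}

A {\it constraint} is an affine function
\[
f(p)={\rm Re}\,\bigl(\sigma(a-Vu)_j\bigr)-h,\qquad 1\le j\le n,\quad|\sigma|=1,
\]
with $\sigma=\pm1$ in the real case.

{\bf Definition 1.} A {\it reference} is a set $R$ of $d$ constraints with linearly independent gradients, some convex combination of which does not depend on $u$. The coefficients $\lambda_f$ of this combination are the {\it weights}. If $(u_R,E_R)$ is the common zero of the constraints, then $E_R$ is the {\it level}.

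Thus $\sum_{f\in R}\lambda_ff(p)=E_R-h$ for all $p$. Substituting a solution of (\ref{problem}) and $h=\mu$ gives $E_R\le\mu$. If a real reference with $E_R\ge0$ uses a set $I$ of $r+1$ rows, the same argument shows that $\mu(I)=E_R$ and that $u_R$ solves the restricted problem.

\begin{statement}
There is a reference with nonnegative level.
\end{statement}
\begin{proof}
Take $r$ independent rows with $\sigma=1$, and also with $\sigma=i$ in the complex case. Add one more row with $\sigma=1$. The resulting functions $\ell_k(u)={\rm Re}\,(\sigma(a-Vu)_j)$, $k=1,\dots,d$, have linear parts of rank $d-1$. Hence there is a vector $q\ne0$, unique up to a factor, for which $\sum q_k\ell_k$ is constant. Normalize it so that the constant is nonnegative and $\|q\|_1=1$. Changing the signs of $q_k$ and of the corresponding $\sigma$ where necessary, we get $q\ge0$. A linear dependence between the gradients of $\ell_k-h$ is a multiple of $q$ with zero sum, so it is trivial.
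\end{proof}

\subsect{3.2. The algorithm with the sign-preserving exchange}

Let $\varepsilon\ge0$ be given.
\begin{enumerate}
\item Take any reference $R_0=\{f_1^0,\dots,f_d^0\}$ with nonnegative level, and put $t=0$.
\item Compute the common zero $p_t=(u_t,E_t)$ of $R_t$ and the residual $w_t=a-Vu_t$. Stop if $\|w_t\|_\infty\le(1+\varepsilon)E_t$.
\item Take a constraint $g_t$ with the largest value at $p_t$. This value is $z_t=\|w_t\|_\infty-E_t>0$. Expand
\begin{equation}\label{expand}
g_t=z_t+\sum_{f\in R_t}\gamma_ff .
\end{equation}
\item Among the $f\in R_t$ with $\gamma_f>0$, take one with the least ratio $\lambda_f/\gamma_f$. Replace it by $g_t$ to obtain $R_{t+1}$, increase $t$ and return to step~2.
\end{enumerate}
Comparing the coefficients of $h$ in (\ref{expand}) gives $\sum\gamma_f=1$, so step~4 is possible. On stopping we have $\|w_t\|_\infty\le(1+\varepsilon)\mu$.

To resolve ties in step~4, put $H^\eta=h-\sum_{k=1}^d\eta^kf_k^0$ and write
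\[
H^\eta(p_t)-H^\eta=\sum_{f\in R_t}\lambda_f(\eta)f .
\]
The $\lambda_f(\eta)$ are polynomials with $\lambda_f(0)=\lambda_f$. They are linearly independent, because their coefficients at $\eta,\dots,\eta^d$ form the transition matrix between two bases of gradients. Hence exactly one $f$ with $\gamma_f>0$ minimizes $\lambda_f(\eta)/\gamma_f$ for all small $\eta>0$, and we remove this one. With rank-one updates of the $d\times d$ matrices involved, an iteration takes $O(nr)$ operations.

\begin{statement}\label{basic}
All the $R_t$ are references, and $E_t$ does not decrease. For any finite initial part of the run there is an affine function $H$ such that the numbers $H_t=H(p_t)$ strictly increase and
\begin{equation}\label{identity}
H_t-H(p)=\sum_{f\in R_t}\lambda_f^tf(p),\qquad\lambda_f^t>0 .
\end{equation}
In the real case the algorithm stops even for $\varepsilon=0$.
\end{statement}
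\begin{proof}
The polynomials $\lambda_f(\eta)$ are positive for small $\eta>0$ at $t=0$. Suppose this holds at time $t$, and let $\theta(\eta)>0$ be the least ratio. The new gradients are independent because the removed constraint has $\gamma_f\ne0$. By (\ref{expand}), the new polynomials are $\theta(\eta)$ for $g_t$ and $\lambda_f(\eta)-\theta(\eta)\gamma_f>0$ for the retained constraints, and $H^\eta(p_{t+1})=H^\eta(p_t)+\theta(\eta)z_t$. Letting $\eta\to0$ gives the first assertion, and fixing a small $\eta$ gives the second. In particular, no reference is repeated. In the real case there are only finitely many of them.
\end{proof}

The next statement will let us follow the algorithms on examples.

\begin{statement}\label{follow}
Let both $R_t$ and $R'=(R_t\setminus\{f\})\cup\{g_t\}$ be references with positive weights. Then $R_{t+1}=R'$ and $f(p_{t+1})<0$. Suppose also that the data are real, that the $r+2$ rows involved are distinct, and that the row of $f$ has absolute residual less than $E_{t+1}$ at $u_{t+1}$. Then the best replacement removes the same row.
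\end{statement}
\begin{proof}
Let $\theta>0$ be the weight of $g_t$ in $R'$. By (\ref{expand}) and the independence of the gradients, $\lambda_f=\theta\gamma_f$, and the other weights of $R'$ are $\lambda_{f'}-\theta\gamma_{f'}>0$. So $f$ is the unique choice in step~4, and $f(p_{t+1})=-z_t/\gamma_f<0$.

The only linear dependence between the signed rows of $R'$ is given by its weights, so any $r$ of these rows are independent. A small change of $u_{t+1}$ therefore makes the absolute residuals less than $E_{t+1}$ on any $r$ of them and on the row of $f$. Hence every other replacement gives a value less than $E_{t+1}$.
\end{proof}

\sect{4. ON THE PROBLEM OF BOUNDING THE NUMBER OF EXCHANGES}

Let $0<\varepsilon\le1$, and put $M=1+2/\varepsilon$ and $Q=M+2\ge5$. Suppose that exchanges are made at times $0,1,\dots,T$. All times in this section lie in this range. Since the stopping test fails, $z_t>\varepsilon E_t$. Every constraint $f$ satisfies $f(p_t)\ge-\|w_t\|_\infty-E_t=-z_t-2E_t$, and therefore
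\begin{equation}\label{twosided}
-Mz_t\le f(p_t)\le z_t .
\end{equation}
We fix $H$ as in Statement~\ref{basic}. No upper bound on $z_t$ and no lower bound on the weights is available. Instead we show that, seen from time $t$, the progress made since any earlier time is comparable to one of only $d$ numbers.

\subsect{4.1. Weights and the growth of the level}

For $s\le t$ put
\[
D(s,t)=\max_{s\le q\le t}\frac{H_t-H_q}{z_q}.
\]
Let $\nu(s,t)$ be the number of constraints of $R_t$ that are missing from at least one of $R_s,\dots,R_t$. Both quantities are nondecreasing in $t$ and nonincreasing in $s$, and they vanish only for $s=t$.

For fixed $t$, list the constraints of $R_t$ that were brought in by exchanges as $f_1,f_2,\dots$, in the order of their last entry times $t>s_1>s_2>\dots$, so that $f_k=g_{s_k}$. Then $s_k\ge s$ exactly for $k\le\nu(s,t)$. All constraints of $R_t$ other than the first $\nu(q,t)$ vanish at $p_q$. In particular, at $p_{s_k}$ only $f_1,\dots,f_k$ can be nonzero, and $f_k(p_{s_k})=z_{s_k}$.

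Let $\lambda_k$ be the coefficient of $f_k$ in (\ref{identity}), and put $\Lambda_k=\lambda_1+\dots+\lambda_k$ and $\Lambda_0=0$. These numbers depend on $t$ only.

\begin{lemma}\label{weights}
Let $s\le t$ and $\nu=\nu(s,t)$. Then $M\Lambda_\nu\le Q^dD(s,t)$. There is a least index $\kappa=\kappa(s,t)\ge0$ with $\Lambda_\kappa\ge D(s,t)$. It satisfies $\kappa\le\nu$ and $\Lambda_\kappa\le QD(s,t)$. If $\kappa\le1$, then $\Lambda_\kappa=D(s,t)$.
\end{lemma}
\begin{proof}
Write $D=D(s,t)$. For $s\le q\le t$, formulas (\ref{identity}) and (\ref{twosided}) at $p_q$ give $H_t-H_q\le z_q\Lambda_\nu$. Hence $D\le\Lambda_\nu$, so $\kappa$ exists and $\kappa\le\nu$. At $p_{s_k}$ the same formulas give
\[
\lambda_kz_{s_k}\le H_t-H_{s_k}+Mz_{s_k}\Lambda_{k-1}.
\]
Therefore
\[
\Lambda_k\le D+(M+1)\Lambda_{k-1},\qquad1\le k\le\nu .
\]
By induction, $M\Lambda_\nu\le((M+1)^\nu-1)D$. If $\kappa\ge1$, then $\Lambda_{\kappa-1}<D$, and so $\Lambda_\kappa\le QD$. If $\kappa=1$, the same inequality gives $\Lambda_1\le D$. If $\kappa=0$, then $D=0$.
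\end{proof}

{\bf Definition 2.} A time $t\ge s$ is {\it $s$-low} if $z_t\le Qz_q$ for all $q$ with $s\le q\le t$.

\begin{lemma}\label{range}
Let $s<t\le t'$, let $t$ and $t'$ be $s$-low, and let $\nu(s,t)=\nu(s,t')$. Then
\[
D(s,t')\le Q^{d+2}D(s,t),\qquad z_t\le Q^{d+2}z_{t'} .
\]
\end{lemma}
\begin{proof}
We use the numbering at time $t$ and put $\nu=\nu(s,t)$. Since $\nu(s,t')=\nu$, the constraints of $R_t$ other than $f_1,\dots,f_\nu$ still belong to $R_{t'}$ and vanish at $p_{t'}$. Evaluating (\ref{identity}) at $p_{t'}$ and using Lemma~\ref{weights}, we get
\[
H_{t'}-H_t\le Mz_{t'}\Lambda_\nu\le Q^dz_{t'}D(s,t).
\]
As $t'$ is $s$-low,
\[
D(s,t')\le D(s,t)+\frac{Q(H_{t'}-H_t)}{z_{t'}}\le(1+Q^{d+1})D(s,t).
\]

For the second inequality, let $\gamma_k$ be the coefficient of $f_k$ in (\ref{expand}), and put $\Gamma_k=|\gamma_1|+\dots+|\gamma_k|$. Evaluate (\ref{expand}) at $p_{s_k}$, where $k\le\nu$. Since $z_t\le Qz_{s_k}$, we obtain $|\gamma_k|\le M+Q+M\Gamma_{k-1}$. By induction, $M\Gamma_\nu\le2Q((M+1)^\nu-1)$. Finally, (\ref{expand}) at $p_{t'}$ gives
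\[
z_t=g_t(p_{t'})-\sum_{k\le\nu}\gamma_kf_k(p_{t'})\le(1+M\Gamma_\nu)z_{t'}\le2Q^{d+1}z_{t'}.\qedhere
\]
\end{proof}

\subsect{4.2. Splitting an interval of iterations}

{\bf Definition 3.} The {\it depth} of an interval of times $J$ with first element $s$ is $\max_{t\in J}\kappa(s,t)$.

The depth is at most $d$, and an interval of depth $0$ has one element.

\begin{lemma}\label{split}
Let $J$ have depth $k\ge1$. Put $\theta=1$ if $k=1$, and $\theta=Q$ otherwise. Then $J$ can be divided into at most $25d^2\theta\log_2Q$ intervals of depth at most $k-1$.
\end{lemma}
\begin{proof}
Let $s$ be the first element of $J$, and let $s'\le t$ lie in $J$. We have $\kappa(s',t)\le\kappa(s,t)\le k$, so Lemma~\ref{weights} gives $\Lambda_{\kappa(s',t)}\le\theta D(s',t)$. Since $D(s,t)\le\Lambda_{\kappa(s,t)}$,
\begin{equation}\label{drop}
\theta D(s',t)<D(s,t)\quad\Longrightarrow\quad\kappa(s',t)<\kappa(s,t).
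\end{equation}
Put $t_0=s$. Let $t_{i+1}$ be the first $t>t_i$ in $J$ with $\theta D(t_i,t)\ge D(s,t)$, as long as there is one. Divide $J$ into intervals beginning at $t_0,t_1,\dots,t_I$. By (\ref{drop}), each has depth at most $k-1$. It remains to estimate $I$.

For $i<I$, let $q_i\in[t_i,t_{i+1})$ attain the maximum in $D(t_i,t_{i+1})$. Then
\[
\theta(H_{t_{i+1}}-H_{q_i})\ge z_{q_i}D(s,t_{i+1}).
\]
For $s\le q\le q_i$ we have $D(s,t_{i+1})\ge(H_{t_{i+1}}-H_{q_i})/z_q$. Hence $z_{q_i}\le\theta z_q$, and $q_i$ is $s$-low. Moreover, for $i+1<I$,
\begin{equation}\label{gain}
H_{q_{i+1}}-H_{q_i}\ge z_{q_i}D(s,q_i)/\theta .
\end{equation}

Group the indices $1\le i<I$ by the value of $\nu(s,q_i)$. There are at most $d$ groups, and each consists of consecutive indices. In a group $\alpha\le i\le\beta$ put
\[
\zeta_i=\min(z_{q_\alpha},\dots,z_{q_i}),\qquad P_i=D(s,q_i)/\zeta_i .
\]
The numbers $P_i$ are positive and nondecreasing. By Lemma~\ref{range}, $P_\beta\le Q^{2d+4}P_\alpha$.

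Let $b=\lceil4\theta\rceil$. We claim that $P_{i+b}\ge2P_i$ whenever $\alpha\le i\le\beta-b$. This is clear if $\zeta_{i+b}\le\zeta_i/2$. Otherwise, adding $b$ inequalities (\ref{gain}) gives
\[
H_{q_{i+b}}-H_{q_i}\ge\frac{b\,\zeta_i}{2\theta}D(s,q_i)\ge2\zeta_iD(s,q_i).
\]
Since $\zeta_i=z_q$ for some $q\in[s,q_i]$, it follows that $D(s,q_{i+b})\ge2D(s,q_i)$, which proves the claim.

So a group has at most $b((2d+4)\log_2Q+1)\le5\theta\cdot4.5\,d\log_2Q$ elements. Here we used $d\ge2$ and $Q\ge5$. Therefore $I+1\le2+22.5\,d^2\theta\log_2Q\le25d^2\theta\log_2Q$.
\end{proof}

\subsect{4.3. A bound independent of the data}

\begin{theorem}\label{upper}
Let $V$ be any $n\times r$ matrix of rank $r<n$, and let $a$ be any vector. Put $d=r+1$ for real data and $d=2r+1$ for complex data. Let $0<\varepsilon\le1$ and $Q=3+2/\varepsilon$. From any initial reference with nonnegative level, the algorithm of Section~3.2 stops after at most
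\begin{equation}\label{bound}
Q^{d-1}\bigl(25d^2\log_2Q\bigr)^d
\end{equation}
exchanges, and then $E_t\le\mu\le\|a-Vu_t\|_\infty\le(1+\varepsilon)E_t$. For real data and $\varepsilon=0$ it finds an exact solution after finitely many exchanges.
\end{theorem}
\begin{proof}
By Lemma~\ref{split} and induction on $k\ge1$, an interval of depth at most $k$ has at most $Q^{k-1}(25d^2\log_2Q)^k$ elements. Apply this to $[0,T]$ with $k=d$. The last assertion follows from Statement~\ref{basic}.
\end{proof}

{\bf Note 1.} The parameter $\varepsilon$ enters only the stopping test. Hence, for the run with $\varepsilon=0$ and for $t\ge2$,
\[
\mu-E_t\le C_d\,\mu\left(\frac{\log^dt}{t}\right)^{1/(d-1)},
\]
where $C_d$ depends on $d$ alone.

{\bf Note 2.} The proof of (\ref{bound}) does not use that $n$ is finite. It applies unchanged to the approximation of a continuous function on a compact set by $r$ linearly independent continuous functions. In particular, it gives a global rate for Tang's algorithm with lexicographic resolution of ties.

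\sect{5. ON THE SHARPNESS OF THE BOUND IN THE REAL CASE}

\subsect{5.1. The exponent}

The following example is a nested counter. Restarting the inner part after a step of the outer part is the idea of Klee and Minty \cite{KM}, see also \cite{AZ}. Here we must also keep the largest residual above the level by more than $\varepsilon$ at every step.

\begin{theorem}\label{lower}
Let $r\ge4$ and $0<\varepsilon\le1/(176r^3)$. There are a real Chebyshev matrix $V$ with $r$ columns, a vector $a$ and an initial reference such that $(1+\varepsilon)E_t<\mu$ during the first
\[
\left\lfloor\frac1{176r^3\varepsilon}\right\rfloor^{r-\lceil\log_2r\rceil-1}
\]
exchanges. This holds both for the sign-preserving exchange and for the best replacement.
\end{theorem}
\begin{proof}
1) {\it Reduction.} We shall define a linear function $c$ and a finite family $\Psi$ of affine functions on $\mathbb R^r$. The data $V,a$ are specified by the entries of $a-Vu$, which are
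\[
1+c(u)+\psi(u)\quad(\psi\in\Psi),\qquad1+c(u),\qquad1+2\varepsilon .
\]
In particular, $\mu\ge1+2\varepsilon$.

A {\it basis} is a set of $r$ functions of $\Psi$ with independent gradients. Its {\it point} is their common zero, and its {\it multipliers} are the numbers $\lambda_\psi$ for which $c+\sum\lambda_\psi\psi$ is constant. Suppose that the multipliers are positive with sum less than $1$. Then the rows of the basis and the row $1+c$, all with $\sigma=1$, form a reference with the positive weights $\lambda_\psi$ and $1-\sum\lambda_\psi$. Its vector $u_R$ is the point of the basis, and its level is $1+c(u_R)$.

2) {\it Construction.} Put
\[
b=\left\lfloor\frac1{176r^3\varepsilon}\right\rfloor,\qquad\delta=\frac1{4b},\qquad
s=r-\lceil\log_2r\rceil,\qquad L=\lceil\log_2s\rceil .
\]
Then $44r^3\varepsilon\le\delta\le1/4$ and $2\le s\le r-L$. Write $u=(x,y)$ with $x\in\mathbb R^{r-L}$ and $y\in\mathbb R^L$. With a small parameter $\tau>0$, put
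\[
c=\sum_{l=1}^L\tau^{2l}y_l+\tau^{2L+2}\sum_{i\ge s}x_i .
\]
The family $\Psi$ contains the {\it walls} $-x_i$ and $x_i-1$ of the unit cube, and $L$ {\it layers} of functions defined next.

Let $B_0=\{1,\dots,s\}$. For $l=1,\dots,L$, let $A_l$ consist of the first $\lfloor|B_{l-1}|/2\rfloor$ elements of $B_{l-1}$, and let $B_l=B_{l-1}\setminus A_l$. Then $1\le|A_l|\le|B_l|$, $B_L=\{s\}$ and $\sum|A_l|=s-1$. Put
\[
K_l=\delta^{-|A_l|},\qquad G_l(x)=\sum_{i\in A_1\cup\dots\cup A_{l-1}}x_i .
\]
The integer $K_l$ is divisible by $4$. For $0\le k\le K_l$, let $x^{l,k}$ be the indicator vector of $\emptyset$, $B_l$, $A_l\cup B_l$ or $A_l$, according as $k\equiv0,1,2$ or $3\pmod4$. Put $x^{l,K_l+1}=0$.

For $1\le k\le K_l+1$ we use the following notation, which depends on $l$ and $k$.
\begin{itemize}
\item $F=\{i_0<i_1<\dots\}$ is the set of coordinates in which $x^{l,k-1}$ and $x^{l,k}$ differ. It is alternately $B_l$ and $A_l$, and is empty for $k=K_l+1$.
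\item $\xi_i=x_i$ if $x_i^{l,k}=0$, and $\xi_i=1-x_i$ otherwise.
\item $S=A_l$ if $4\mid k$, and $S=A_l\cup B_l$ otherwise. Thus $F\subseteq S$. We also put $S=A_l$ for $k=0$.
\item $Y_{l,k}=Y_{l,k-1}+\delta^{|F|}$, where $Y_{l,-1}=Y_{l,0}=0$. Thus $Y_{l,K_l}\le1$ and $Y_{l,K_l+1}=Y_{l,K_l}+1$.
\end{itemize}
Define $\varphi_{l,0}=\tau\sum_{i\in A_l}x_i$ and, for $k\ge1$,
\[
\varphi_{l,k}=Y_{l,k}+(1-\delta)\sum_{j=0}^{|F|-1}\delta^j\xi_{i_j}+\tau\sum_{i\in S}\xi_i-3G_l(x).
\]
Layer $l$ consists of the functions
\[
\psi_{l,k}=\rho_l\,e^{-Y_{l,k-1}}(\varphi_{l,k}(x)-y_l),\qquad0\le k\le K_l+1,\qquad
\rho_l=\frac{3^{l-L}\delta}{8s}.
\]

3) {\it The path.} A {\it state} is a vertex $x$ of the cube together with indices $k_1,\dots,k_L$. Its basis consists of the walls vanishing at $x$ and the functions $\psi_{l,k_l}$. An {\it advance} of layer $l$ increases $k_l$ by one and moves $x$ to the new vertex $x^{l,k_l}$. A {\it reset} of layer $l$ changes $k_l$ from $K_l+1$ to $0$ and leaves $x$ in place.

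We define a sequence of moves $\Pi_l$. It starts in a state with $x=0$, with $k_l=\dots=k_L=0$, and with $k_1,\dots,k_{l-1}$ divisible by $4$. The sequence $\Pi_{L+1}$ is empty. For $l\le L$, repeat the following $K_l/4$ times, omitting layers that do not exist:
\begin{quote}
perform $\Pi_{l+1}$; advance layer $l$; reset layers $l+2,\dots,L$ in any order; advance layer $l$; reset layer $l+1$; advance layer $l$ twice.
\end{quote}
Then perform $\Pi_{l+1}$ and advance layer $l$ once more. At the end $x=0$, and $k_{l'}=K_{l'}+1$ for all $l'\ge l$. The number of moves in $\Pi_1$ is at least $\prod_l(K_l/4)\ge b^{s-1}$.

By induction on the definition, every state of $\Pi_1$ has the following property:
\begin{equation}\label{regular}
x=x^{l,k_l}\text{ for the first }l\text{ with }4\nmid k_l,\text{ and }x=0\text{ if there is no such }l.
\end{equation}

4) {\it The multipliers are positive.} In a state, the multiplier of $\psi_{l,k_l}$ is a positive constant times $\tau^{2l}$. Let $Z$ be the gradient of
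\[
\sum_l\tau^{2l}\varphi_{l,k_l}+\tau^{2L+2}\sum_{i\ge s}x_i .
\]
The multiplier of the $i$-th wall is $Z_i$ if $x_i=0$, and $-Z_i$ if $x_i=1$.

Let $l$ be the first layer whose current set $S$ contains $i$. The current functions of the earlier layers do not depend on $x_i$. By (\ref{regular}) we have $x_i=x_i^{l,k_l}$, so layer $l$ contributes at least $\tau^{2l+1}$ to the multiplier. The remaining terms are $O(\tau^{2l+2})$. If there is no such layer, then $i\ge s$, $x_i=0$ and $Z_i=\tau^{2L+2}$. So all the multipliers are positive for small $\tau$.

A move that leaves $x$ in place changes one function of the basis. For an advance of layer $l$ to an index $k$ with $F\ne\emptyset$, we insert intermediate bases. Let $Z$ and $Z'$ belong to the old and the new state, and consider $(1-\theta)Z+\theta Z'$ for $0\le\theta\le1$. Its coordinates outside $F$ keep their signs. Coordinate $i_j$ changes sign at
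\[
\theta_j=\frac{|Z_{i_j}|}{|Z_{i_j}|+|Z'_{i_j}|}.
\]
As $\tau\to0$, we have $|Z'_{i_j}|\sim(1-\delta)\delta^j\tau^{2l}$. If $k\not\equiv1\pmod4$, then $|Z_{i_j}|\sim\tau^{2l+1}$. If $k\equiv1$ and $l<L$, then $k_{l+1}=K_{l+1}+1$, and so $|Z_{i_j}|\sim\tau^{2l+3}$. If $k\equiv1$ and $l=L$, then $|F|=1$. In all cases $\theta_0<\theta_1<\dots$ for small $\tau$.

For $0\le j<|F|$, the $j$-th intermediate basis is obtained from the old basis as follows. Add $\psi_{l,k}$, replace the walls of $i_0,\dots,i_{j-1}$ by the opposite walls, and delete the wall of $i_j$. The multipliers of this basis come from the above combination with $\theta=\theta_j$, and they are positive.

Consecutive bases now differ in one function. At a state the entering function is the new $\psi_{l,k}$, and at the $j$-th intermediate basis it is the wall $-\xi_{i_j}$. All multipliers are $O(\tau^2)$, so their sum is less than $1$.

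5) {\it The entering function is the largest.} All these bases remain nonsingular at $\tau=0$, because $\varphi_{l,k}-\varphi_{l,k-1}$ then has the coefficient $(1-\delta)\delta^j$ at $\xi_{i_j}$. It is therefore enough to establish strict inequalities for $\tau=0$, which we assume in this step. For $k\ge1$ and $x$ in the cube,
\begin{equation}\label{peak}
\varphi_{l,k}(x)\le Y_{l,k-1}+1-3G_l(x),\quad\text{with equality at }x=x^{l,k-1}.
\end{equation}

Consider a state whose next move is one of the advances or resets written explicitly in the definition of $\Pi_l$. The walls are nonpositive at its point. For $l'\le l$ we have $G_{l'}=0$ and $y_{l'}=Y_{l',k_{l'}}\in[0,1]$. Hence $\psi_{l',0}\le0$. For $k\ge1$, formula (\ref{peak}) and the inequality $1+v\le e^v$ give
\[
\psi_{l',k}\le\rho_{l'}e^{-Y_{l',k-1}}(1+Y_{l',k-1}-y_{l'})\le\rho_{l'}e^{-y_{l'}},
\]
and the second inequality is strict unless $k=k_{l'}+1$. So the unique largest function in layers $1,\dots,l$ is $\psi_{l,k_l+1}$. Indeed, its value is $\rho_le^{-y_l}\in[\rho_l/e,\rho_l]$, while the earlier layers give at most $\rho_l/3$.

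For a layer $l'>l$ there are two possibilities.
\begin{itemize}
\item $k_{l'}=0$ and $G_{l'}\ge1$. Then $y_{l'}=0$, and the whole layer is nonpositive by (\ref{peak}).
\item $k_{l'}=K_{l'}+1$. Then $y_{l'}=Y_{l',K_{l'}}+1-3G_{l'}$, and the functions with $k\ge1$ are nonpositive by (\ref{peak}). The function $\psi_{l',0}=-\rho_{l'}y_{l'}$ is negative if $G_{l'}=0$, and is at least $\rho_{l'}>\rho_l$ if $G_{l'}\ge1$.
\end{itemize}
The layers with $k_{l'}=K_{l'}+1$ and $G_{l'}\ge1$ are exactly those waiting for a reset. Thus a largest function starts a reset if one is due, and otherwise it starts the advance of layer $l$.

At the $j$-th intermediate basis we have $\varphi_{l,k}=\varphi_{l,k-1}=Y_{l,k-1}$. This gives $(1-\delta)\delta^j\xi_{i_j}+\delta^{j+1}=0$. So the wall $-\xi_{i_j}$ has the value $\delta/(1-\delta)$, and the other walls are nonpositive. At every point of the path all $x_i$ lie in $[-1/3,4/3]$. Hence all the $|\varphi_{l',k'}|$ and $|y_{l'}|$ are at most $4s$, and $|\psi_{l',k'}|\le8s\rho_L=\delta$. The wall $-\xi_{i_j}$ is therefore the unique largest function.

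In all cases the largest value is at least $\rho_1/e>\delta/(22s^3)\ge2\varepsilon$, since $3^{L-1}\le s^2$. No function of $\Psi$ is less than $-4/3$.

6) {\it Conclusion.} Fix a sufficiently small $\tau$. The levels are then so close to $1$ that $(1+\varepsilon)E_t<1+2\varepsilon\le\mu$. By step~5, the largest absolute residual is in the row of the entering function, and no residual is less than $-1/2$. By step~4 and Statement~\ref{follow}, the sign-preserving exchange follows the path. Each removed row then has its residual in $[-1/2,E_{t+1})$, so the best replacement follows the path too.

The finitely many comparisons that determine the path are strict, and $\mu$ is continuous at a matrix of full column rank. Chebyshev matrices are dense, so a small perturbation of $V$ completes the proof.
\end{proof}

\subsect{5.2. The choice of the leaving row}

The best replacement gains at least as much in one step as the sign-preserving exchange. However, it may reverse the signs of the residuals in the retained rows, and the argument of Section~4.1 then fails. So does the conclusion.

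\begin{theorem}\label{stall}
Let $r\ge4$ and $n\ge r+3$. There are a Chebyshev matrix $V\in\mathbb R^{n\times r}$, a vector $a$ and an initial set of rows such that the algorithm with the best replacement has
\[
E_t<0.51\mu,\qquad\|a-Vu_t\|_\infty>1.4\mu\qquad\text{for }0\le t<n-r-2 .
\]
\end{theorem}
\begin{proof}
Put $N=n-r-2$, $\eta=1/(100N)$ and $e_k=1+k\eta$. For $0\le k\le N$ define $b_k,\omega_k,\alpha_k,\beta_k$ by
\[
b_k=4-e_{k-1}^2,\qquad\omega_k=\frac{b_k}{e_k}-1=\alpha_k+\beta_k+\frac\eta2,\qquad
\alpha_k-\beta_k=2(e_{k-1}-1).
\]
Then $1.9<\omega_k<2.1$ and $\alpha_k,\beta_k>0$. Let $[k]\in\{1,2,3\}$ be congruent to $k$ modulo $3$. Denote the coordinates of the unknown vector by $x_1,\dots,x_r$. The $n$ residuals are $x_1,\dots,x_r$, the constant $2$, and
\[
W_k=b_k+\alpha_kx_{[k]}-\frac\eta4x_{[k+1]}+\frac\eta4x_{[k+2]}
+\beta_k\frac{x_4+\dots+x_r}{r-3},\qquad0\le k\le N .
\]
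At $x=(-1,\dots,-1)$ all the $|W_k|$ are less than $2$, so $\mu=2$.

Let $I_k$ consist of the rows $x_1,\dots,x_r$ and $W_k$. Take $W_k$ with $\sigma=1$, and take each $x_i$ with the sign opposite to that of its coefficient in $W_k$. This is a reference with positive weights, proportional to $1$ and to the absolute values of these coefficients. Its level is $b_k/(1+\omega_k)=e_k$. Its solution has $x_{[k+1]}=e_k$ and all other coordinates equal to $-e_k$. At this point
\[
W_j=\begin{cases}
3+(e_k-1)^2-(e_k-e_{j-1})^2,&j\equiv k+1\pmod3,\\
e_j+(e_j-e_k)\omega_j,&j\equiv k\pmod3,\\
e_j+(e_j-e_k)\omega_j+\eta e_k,&j\equiv k-1\pmod3 .
\end{cases}
\]
The values in the last two lines lie in $[0.9,1.1]$. Hence, for $k<N$, the unique largest absolute residual is $W_{k+1}\ge3$. For $k\ge1$ we also have
\[
0<W_{k-1}=e_k-\eta(1+\omega_{k-1}-e_k)<e_k .
\]
The argument in the second paragraph of the proof of Statement~\ref{follow} uses only this inequality and the positivity of the weights of $I_k$. It shows that every other set of $r+1$ rows in $I_{k-1}\cup I_k$ has a value less than $e_k$.

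Thus the best replacement visits $I_0,I_1,\dots,I_N$. The levels are at most $1.01$, and the errors before the last step are at least $3$. The comparisons are strict, so a small perturbation makes $V$ Chebyshev and preserves the assertion.
\end{proof}

{\bf Note 3.} This does not contradict the first part of Statement~\ref{follow}. The sets $I_{k-1}$ and $I_k$ differ in one row, but the corresponding references also differ in the signs of two retained rows.

\sect{6. ON THE APPROXIMATION OF MATRICES}

\begin{statement}
Let $A$ be a real or complex $m\times n$ matrix, let $V$ be any $n\times r$ matrix over the same field with $n>r$, and let $0<\varepsilon\le1$. A matrix $\widehat U$ with
\[
\|A-\widehat UV^T\|_C\le(1+\varepsilon)\min_U\|A-UV^T\|_C
\]
is found by the algorithm of Section~3.2 in $O(mnrN)$ operations, where $N$ is the number (\ref{bound}).
\end{statement}
\begin{proof}
We may assume $V\ne0$. Keep a maximal independent set of columns of $V$, and set the other columns of $\widehat U$ to zero. Apply Theorem~\ref{upper} to every row of $A$. The $O(nr^2)$ operations needed for the start are covered by the bound, since $N\ge r$.
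\end{proof}

Consequently, every half-step of the alternating method of \cite{MZT}, carried out to accuracy $\varepsilon$, has a cost bound known in advance. The bound holds even if the intermediate factors become ill-conditioned or cease to be Chebyshev.

\sect{7. CONCLUSION}

Finite termination of the generalized Remez algorithm has been strengthened to an iteration bound that depends only on the rank and the accuracy, for arbitrary real and complex systems. The bound holds for the sign-preserving exchange and is false for the best replacement. In the real case, for fixed $r\ge4$, the exponent of $1/\varepsilon$ in the worst-case number of exchanges lies between $r-\lceil\log_2r\rceil-1$ and $r$. In particular, the convergence is uniform over all systems but is not uniformly geometric. We have not determined the exact exponent within this range, nor whether $2r$ is the right order for complex data.

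\end{document}
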